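# On the Dual Approach to Recursive Optimization without Saddle Points: Sharp Gap Bounds for Additive Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner, Pavoni, and Sleet (2011) show that the recursive dual of an additively separable problem returns the primal value if the Lagrangian has a saddle point. We ask what it returns if there is none. Consider a $T$-period additive problem with finitely many shocks, compact action sets, continuous but possibly non-concave data and a finite dual value. We show that a non-randomized plan earns at least the dual value and violates no constraint by more than $\Delta$ times a one-period measure of non-convexity. If the dual has a solution, the recursive dual policies generate this plan. Under a Slater condition with a sufficient margin, a multiple of the same quantity bounds the duality gap.

For fixed numbers of state variables, we find the exact worst-case order of $\Delta$. It is bounded in $T$ if there are no shocks, if all states are forward-looking or if there is only one state. Otherwise it is $\log T$ with one backward-looking state and $\sqrt T$ with two or more. The same orders, with $1/(1-\beta)$ in place of $T$, hold in bounded infinite horizon problems with discount factor $\beta$ whose stocks depreciate at a rate of at least $1-\beta$.

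## 1 Introduction

Dynamic contracting and policy problems are often solved with Lagrange multipliers as state variables. Messner, Pavoni, and Sleet (2011), henceforth MPS, justify this practice for additively separable problems in two steps. They first show that the dual problem always satisfies a Bellman principle. Their main result, Proposition 9, then shows that if the Lagrangian has a saddle point, the recursive dual gives the primal value and its policies generate every primal solution.

Indivisible goods, fixed costs and non-concave utilities can all destroy the saddle point. The recursive dual can still be solved, but its value is then that of a relaxed problem in which constraints hold only on average over lotteries. The question is how far this is from the original problem. Replacing each lottery by an arbitrary one of its outcomes may produce an error proportional to the horizon. The usual Shapley–Folkman estimates do no better, since they grow with the number of constraints and there may be constraints after every history.

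This paper removes the saddle point hypothesis and determines the exact order of the resulting error. The order depends on how many primal states are backward-looking, like capital, and how many are forward-looking, like utility promises. Call these numbers $d_x$ and $d_y$. We obtain three groups of results for additive problems on finite event trees, with compact action sets, continuous data and a finite dual value.

1. *The recursive dual without a saddle.* Some plan earns at least the recursive dual value and violates each constraint by at most $\Delta\rho$. Here $\rho$ is at most the oscillation of the data in a single period, and it can be taken to be zero if a saddle exists. If the dual has a solution, the recursive dual policies generate this plan, and it exactly solves a problem whose constraint levels are shifted by at most $\Delta\rho$. A Slater condition with a sufficient margin turns this into a bound on the duality gap.

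2. *The exact order of the error.* Without shocks, $\Delta$ is bounded in $T$. With shocks, its order for fixed dimensions is as follows.

   | | $d_y=0$ | $d_y\ge1$ |
   |---|---|---|
   | $d_x=0$ | $1$ | $1$ |
   | $d_x=1$ | $1$ | $\log T$ |
   | $d_x\ge2$ | $\sqrt T$ | $\sqrt T$ |

   Examples show that every entry is sharp, both for the constraint violation and for the duality gap. In particular, promises alone and one stock alone each give a bounded error, but together they need not.

3. *Discounted problems.* The bounds extend to infinite horizon problems with bounded data, provided stocks depreciate at a rate of at least $1-\beta$. Measure payoffs as discounted averages and fix the Slater margin. The three orders then give gaps of $O(1-\beta)$, $O\big((1-\beta)\log\frac1{1-\beta}\big)$ and $O(\sqrt{1-\beta})$.

Section 2 records three standard tools. Section 3 contains the model, the main result and the examples. Section 4 treats the infinite horizon, Section 5 gives applications and Section 6 compares the results with the lottery approach. The rounding arguments are in the Appendix.

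**Literature.** The recursive multiplier method goes back to Marcet and Marimon (2019). Pavoni, Sleet, and Messner (2018) extend the recursive dual of MPS to a wide class of infinite horizon problems. Cole and Kubler (2012) and Marimon and Werner (2021) recover policies without strict concavity. For non-convex problems, Bloise and Siconolfi (2022) and Shen, Kübler, and Zhou (2025) connect multiplier recursions to problems with lotteries. To our knowledge, these papers do not determine how the distance to the problem without lotteries depends on the horizon.

Static gap estimates originate with Starr (1969) and Aubin and Ekeland (1976). Dey and Xu (2026) give a recent version in terms of shifted constraints. Dentcheva and Römisch (2004) rank the gaps of different relaxations of stochastic programs. Fudenberg and Maskin (1991) replace public randomization in repeated games by deterministic sequences with nearby continuation payoffs.

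Our proofs draw on discrepancy theory in three ways.

i) The bound without shocks is essentially that of Bárány and Grinberg (1981). Our bound for forward-looking states runs their argument up an event tree. We pass from signs to lotteries by the method of Lovász, Spencer, and Vesztergombi (1986).

ii) For signed sums along the paths of a tree, Bansal, Jiang, Meka, Singla, and Sinha (2022) note a bounded error in dimension one. They prove a square root lower bound in dimension two, by an argument of the kind used in Spencer's (1977) balancing games. The column $d_y=0$ above adapts these facts to duality gaps. They also cancel an inherited error by a fractional signing, as one step of our Lemma 2 does.

iii) The main new work is the simultaneous control of path sums and conditional expectations. It yields the logarithmic upper and lower bounds, for which we know of no precedent.

## 2 Background Theory

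Throughout, $|\cdot|$ is the maximum norm, and inequalities between vectors and scalars hold coordinatewise. A *lottery* $\alpha$ is a probability measure with finite support, and $h(\alpha)$ denotes the mean of a function $h$ under it.

### 2.1 Duality and lotteries

Given $f:A\to\mathbb R$ and $G:A\to\mathbb R^k$, let

$$V^*(\varepsilon):=\sup\{f(a):a\in A,\ G(a)\ge-\varepsilon\},\qquad V^*:=V^*(0),$$

$$\mathscr L(a,\lambda):=f(a)+\lambda\cdot G(a),\qquad W^*:=\inf_{\lambda\ge0}\sup_{a\in A}\mathscr L(a,\lambda).$$

By weak duality, $f(\alpha)\le W^*$ whenever $G(\alpha)\ge0$. In particular, $V^*\le W^*$.

**Proposition 1.** *If $A$ is compact, $f$ and $G$ are continuous and $W^*>-\infty$, then some lottery $\alpha$ satisfies $G(\alpha)\ge0$ and $f(\alpha)=W^*$.*

*Proof.* We use a case of Fan's (1953) minimax theorem. If $\mathcal K$ is a compact Hausdorff convex set, $\Lambda$ is convex, and $F$ is affine in each argument and continuous in the first, then $\inf_\Lambda\max_{\mathcal K}F=\max_{\mathcal K}\inf_\Lambda F$.

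Let $\mathcal K$ be the convex hull of $(f,G)(A)$, let $\Lambda=\mathbb R^k_+$ and let $F((u,v),\lambda)=u+\lambda\cdot v$. Then $W^*=\max\{u:(u,v)\in\mathcal K,\ v\ge0\}$. □

### 2.2 Two rounding principles

The first principle is a form of the Shapley–Folkman lemma.

**Proposition 2.** *Let $\alpha_1,\dots,\alpha_r$ be lotteries. Let $u_j$ and $v_j$ be functions on $\operatorname{supp}\alpha_j$ with values in $\mathbb R$ and $\mathbb R^D$. There are lotteries $\alpha_j'$ with $\operatorname{supp}\alpha'_j\subseteq\operatorname{supp}\alpha_j$, at most $D$ of them non-degenerate, such that*

$$\sum_jv_j(\alpha'_j)=\sum_jv_j(\alpha_j),\qquad\sum_ju_j(\alpha'_j)\ge\sum_ju_j(\alpha_j).$$

*Proof.* The profiles on these supports that satisfy the equality form a non-empty polytope, defined by non-negativity and $r+D$ equations. Choose a vertex that maximizes $\sum_ju_j$. It has at most $r+D$ positive coordinates, and each lottery uses at least one. □

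The second is the opposite ordering used in rearrangement methods, as in Puccetti and Rüschendorf (2012).

**Proposition 3.** *Suppose two finitely valued real random variables each have their range in an interval of length $\rho$. They can be coupled so that the same is true of their sum.*

*Proof.* Write one as a non-decreasing and the other as a non-increasing function of a common uniform variable. Between any two values of that variable, their increments have opposite signs and size at most $\rho$. □

## 3 The Recursive Dual Approach without Saddle Points

### 3.1 The additive model

Shock histories form a finite tree with root $o$ and dates $1,\dots,T$, where $T\ge2$. Let $S(n)$ be the set of immediate successors of node $n$. Write $j\succeq n$ if $j$ is $n$ or a descendant of $n$.

Each $s\in S(n)$ has a weight $q_s\ge0$, with $\sum_{s\in S(n)}q_s\le1$. Typically $q_s$ is a discount factor times a transition probability. For $j\succeq n$, let $w(n,j)$ be the product of the weights on the way from $n$ to $j$, with $w(n,n)=1$.

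A *plan* $a=(a_n)$ selects an action from a non-empty set $A_n$ at each node. It determines backward-looking states $x_n\in\mathbb R^{d_x}$ and forward-looking states $y_n\in\mathbb R^{d_y}$ by

$$x_o=0,\qquad x_s=x_n+l_n(a_n)\quad(s\in S(n)),\qquad y_n=m_n(a_n)+\sum_{s\in S(n)}q_sy_s.\tag{1}$$

Put $d=d_x+d_y$. The primal problem is to maximize $f(a):=\sum_nf_n(a_n)$ subject to

$$G_n(a):=g_n(a_n)+b_nx_n+\sum_{s\in S(n)}c_sy_s\ge0\qquad\text{for all }n.\tag{2}$$

Probabilities and discounting are included in $f_n$. Each node may have any finite number of constraints. We scale them so that each row of $b_n$, and each row of the block matrix $(c_s)_{s\in S(n)}$, has absolute sum at most one. Violations are measured in these units.

The additive model of MPS is the case of two nodes. Since (2) can compare promises across successors, it accommodates truth-telling as well as participation constraints.

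### 3.2 The recursive dual problem

Given row vectors of multipliers $\lambda=(\lambda_n)$, define dual states by

$$\mu_o=0,\qquad\mu_s=q_s\mu_n+\lambda_nc_s,\qquad\phi_n=\lambda_nb_n+\sum_{s\in S(n)}\phi_s.$$

Substituting (1) and collecting terms gives $\mathscr L(a,\lambda)=\sum_nH_n(a_n)$, where

$$H_n(a_n):=f_n(a_n)+\lambda_n\cdot g_n(a_n)+\mu_n\cdot m_n(a_n)+\sum_{s\in S(n)}\phi_s\cdot l_n(a_n).$$

The recursive dual problem is

$$W_n(\mu_n,\phi_n):=\inf_{\substack{\lambda_n\ge0,\ (\phi_s):\\ \phi_n=\lambda_nb_n+\sum_s\phi_s}}\Big\{\sup_{A_n}H_n+\sum_{s\in S(n)}W_s(q_s\mu_n+\lambda_nc_s,\phi_s)\Big\},\tag{3}$$

with the conventions $\inf\emptyset=\infty$ and $\infty-\infty=\infty$. Its value is $\inf_\phi W_o(0,\phi)$.

We say that the *dual policies generate* $(\lambda,a)$ if $\phi_o$ attains this last infimum and, at every node, $(\lambda_n,(\phi_s))$ attains the infimum in (3) and $a_n$ maximizes $H_n$. The next result restates Propositions 7 and 8 of MPS for event trees.

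**Proposition 4.** *The recursive dual value equals $W^*$. If it is finite, the dual policies generate $(\lambda,a)$ if and only if $\lambda$ solves the sequential dual and $a$ maximizes $\mathscr L(\cdot,\lambda)$.*

*Proof.* We have $\sup_a\mathscr L(a,\lambda)=\sum_n\sup H_n$. Multipliers in the subtree of $n$ affect terms outside it only through $\phi_n$. Multipliers outside it affect terms inside only through $\mu_n$. By backward induction, $W_n(\mu_n,\phi_n)$ is therefore the infimum of $\sum_{j\succeq n}\sup H_j$ over the subtree's multipliers that are consistent with $\phi_n$. This proves the first claim.

A dual solution attains each of these infima, since otherwise it could be improved on a subtree. Conversely, if every infimum is attained, summing (3) over nodes gives $\sum_n\sup H_n=W^*$. Finally, $a$ maximizes $\sum_nH_n$ exactly when each $a_n$ maximizes $H_n$. □

### 3.3 The main result

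By additivity, the means of $f$ and $G=(G_n)$ under a lottery over plans depend only on its marginals. We call a profile $\alpha=(\alpha_n)$ of lotteries a *lottery plan*. Its *spread* is

$$\rho:=\max_n\ \max_{a,a'\in\operatorname{supp}\alpha_n}\big|(g_n,l_n,m_n)(a)-(g_n,l_n,m_n)(a')\big|.$$

It is a *lottery solution* if $G(\alpha)\ge0$ and $f(\alpha)=W^*$. A saddle point provides a lottery solution of spread zero. By Proposition 1, a lottery solution also exists under the following assumption, which involves no convexity.

**Assumption 1.** *The sets $A_n$ are compact, the functions $f_n,g_n,l_n,m_n$ are continuous and $W^*>-\infty$.*

Define $\Delta$ by any applicable row of the following table. The constants have not been optimized.

| Case | Condition | $\Delta$ |
|---|---|---|
| (a) | $d_x=0$ | $d_y+1$ |
| (b) | $d_x=1,\ d_y=0$ | $2$ |
| (c) | no shocks (the tree is a path) | $4d+1$ |
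| (d) | $d_x=1,\ d_y\ge1$ | $1000\,d_y^4\lceil\log_2T\rceil$ |
| (e) | $d_x\ge2$ | $2(d+1)\sqrt{dT}$ |

No entry depends on the number of actions, shocks or constraints, or on the transition probabilities.

**Proposition 5 (Rounding).** *Let $\alpha$ be a lottery plan with spread $\rho$. There is a plan $a$ with $a_n\in\operatorname{supp}\alpha_n$ for all $n$ and $f(a)\ge f(\alpha)$, whose errors*

$$X_n:=\sum_{j\preceq n}\big[l_j(a_j)-l_j(\alpha_j)\big],\qquad Y_n:=\sum_{j\succeq n}w(n,j)\big[m_j(a_j)-m_j(\alpha_j)\big]$$

*satisfy $\max_n|X_n|+\max_n|Y_n|\le(\Delta-1)\rho$. Consequently, $|G(a)-G(\alpha)|\le\Delta\rho$.*

*Proof.* See Appendix. □

**Proposition 6 (Main result).** *Let $\alpha$ be a lottery solution with spread $\rho$. There is a plan $\hat a$ such that the following hold.*

*(i) $f(\hat a)\ge W^*$ and $G(\hat a)\ge-\Delta\rho$. Hence the recursive dual value satisfies*

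$$V^*\le W^*\le V^*(\Delta\rho).\tag{4}$$

*(ii) For every dual solution $\hat\lambda$, the dual policies generate $(\hat\lambda,\hat a)$. There is a vector $\delta$ with $|\delta|\le\Delta\rho$ such that this pair is a saddle point for the problem $\max\{f(a):G(a)\ge\delta\}$. In particular, $\hat a$ solves that problem.*

*(iii) At every dual solution, every primal solution $a^*$ satisfies*

$$\sum_n\big[\sup H_n-H_n(a^*_n)\big]\le W^*-V^*.$$

*Proof.* Obtain $\hat a$ from $\alpha$ by Proposition 5. This gives (i).

For (ii), note that

$$W^*=f(\alpha)\le f(\alpha)+\hat\lambda\cdot G(\alpha)=\sum_nH_n(\alpha_n)\le\sum_n\sup H_n=W^*.$$

Thus $\hat\lambda\cdot G(\alpha)=0$, and each $\alpha_n$ is supported on maximizers of $H_n$. So $\hat a$ maximizes $\mathscr L(\cdot,\hat\lambda)$, and Proposition 4 applies. Put $\delta=G(\hat a)-G(\alpha)$. Then $G(\hat a)-\delta\ge0$ and $\hat\lambda\cdot(G(\hat a)-\delta)=0$, which completes the saddle point conditions.

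The sum in (iii) equals $W^*-f(a^*)-\hat\lambda\cdot G(a^*)$, and $\hat\lambda\cdot G(a^*)\ge0$. □

**Remark 1.** If a saddle exists, take $\rho=0$. Then (4) gives $W^*=V^*$, and (iii) says that the dual policies generate every primal solution. This is Proposition 9 of MPS.

The proof also shows that only ties matter. At any dual solution, $\rho$ is at most the largest diameter of $(g_n,l_n,m_n)(\operatorname{argmax}H_n)$. This number can be read off the recursive dual policies. □

To bound the gap in values, call $\bar\rho$ a *non-convexity bound* if every lottery plan $\alpha$ is matched by a lottery plan $\alpha'$ of spread at most $\bar\rho$ with $f(\alpha')\ge f(\alpha)$ and $G(\alpha')\ge G(\alpha)$. The largest diameter of the sets $(g_n,l_n,m_n)(A_n)$ is always such a bound. In a concave problem, so is zero.

**Proposition 7 (Duality gap).** *Suppose a lottery solution exists and $\bar\rho$ is a non-convexity bound. Suppose some lottery plan $\bar\alpha$ satisfies $G(\bar\alpha)\ge\gamma$, where $\gamma>0$ and $\gamma\ge\Delta\bar\rho$. Put $\kappa=(W^*-f(\bar\alpha))/\gamma$. Then*

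$$0\le W^*-V^*\le\kappa\Delta\bar\rho.\tag{5}$$

*Proof.* Mix a lottery solution with $\bar\alpha$, giving $\bar\alpha$ the weight $\Delta\bar\rho/\gamma$. The mixture has $G\ge\Delta\bar\rho$ and payoff $W^*-\kappa\Delta\bar\rho$. Match it by a lottery plan of spread at most $\bar\rho$ and apply Proposition 5. The resulting plan is feasible and pays at least as much. □

### 3.4 Sharpness

**Proposition 8.** *Fix one of the cases (a)–(e) and dimensions that it allows. For all large $T$, some problem in that case satisfies Assumption 1 and the hypotheses of Proposition 7, with $W^*=0$ and $\bar\rho=\kappa=2$, and has*

$$V^*(\varepsilon)\le2\varepsilon-r(T)\qquad\text{for all }\varepsilon\ge0.$$

*Here $r(T)=1$ in cases (a)–(c), $r(T)\sim\frac14\log_2T$ in case (d) and $r(T)\sim\sqrt{T/8}$ in case (e). Thus the order of $\Delta$ in $T$ cannot be improved in (4) or in (5).*

*Proof.* In each construction the planner buys $z\in[0,4\Delta]$ at the root and receives total payoff $-z$. All other choices are signs. Unused state variables are set to zero.

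Fair coins with $z=0$ satisfy the constraints on average, so $W^*=0$. Fair coins with $z=4\Delta$ give the margin $\gamma=2\Delta$, and hence $\kappa=2$. The data are linear in $z$, so a lottery over $z$ can be replaced by its mean. This gives $\bar\rho=2$.

Adding $2\varepsilon$ to $z$ raises every constraint function by at least $\varepsilon$. It therefore suffices to show that the constraints force $z\ge r(T)$, ignoring the upper bound on $z$.

In cases (a)–(c), let the root also choose $a\in\{-1,1\}$, subject to $z\pm a\ge0$. Cases (d) and (e) are the next two examples. In both, the root has no constraints and a single successor. □

**Example 1 (One stock and one promise).** Let $L\ge2$ be the largest integer with $L^22^L\le T$, so that $L\sim\log_2T$. The root sets the stock to $z$.

From date 2 on, each node has a phase $i\in\{1,\dots,L\}$, initially 1. Each non-terminal node has two successors. The *advance* has weight $1-1/L$ and the next phase in cyclic order. The *restart* has weight $1/L$ and phase 1. In phase $i$, the action $a\in\{-1,1\}$ gives

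$$l_n(a)=2^{i-L}a,\qquad m_n(a)=a.$$

The constraints are $x_n\ge0$ and $x_n\pm y_s\ge0$ for $s\in S(n)$. We claim that they force $z\ge(L-5)/4$.

Suppose a feasible plan has $u:=z+1<(L-1)/4$. Take a phase 1 node $n_1$, of date at most $T-L$, with $x_{n_1}\le z$. Let $n_2,\dots,n_{L+1}$ be its successive advances.

Assume first that the plan plays $+1$ at all of $n_1,\dots,n_L$. The stock at these nodes is at most $u$, so $|y_s|\le u$ at all their successors. By (1),

$$y_{n_i}-y_{n_{i+1}}\ge1-2u/L,\qquad i=2,\dots,L.$$

Summing gives $2u\ge L-1-2u$, a contradiction.

Hence there is a first $i\le L$ with $a_{n_i}=-1$. The restart after $n_i$ is a phase 1 node with stock

$$x_{n_1}+\sum_{j=1}^{i-1}2^{j-L}-2^{i-L}=x_{n_1}-2^{1-L}.$$

Start at date 2 and repeat this step $L2^{L-1}$ times. By date $2+L^22^{L-1}\le T$ the stock is $z-L<0$, contrary to feasibility. □

In this example, keeping the promise within bounds requires a withdrawal in every run of $L$ advances. The first withdrawal always slightly exceeds the deposits that precede it in the run.

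**Example 2 (Two stocks).** Let $Z=\lfloor\sqrt{(T-2)/8}\rfloor\ge1$. The root sets the stocks to $(0,z)$. From date 2 on, the shock $u_n$ is a simple symmetric random walk started at zero. The action $a\in\{-1,1\}$ gives $l_n(a)=a\,(1,\psi(u_n))$, where $\psi(u)$ is $u/(2Z)$ truncated to $[-1,1]$. The constraints are $(x^{(2)}_n\pm x^{(1)}_n)/2\ge0$. We claim that they force $z>Z$.

Given a plan, follow the history on which each step of the walk equals the action just taken. Up to the first time that $|u|=2Z$, the stocks after $t$ steps are

$$x^{(1)}=u,\qquad x^{(2)}=z+\frac{u^2-t}{4Z}.$$

Suppose $z\le Z$. If $|u|$ reaches $2Z$ within $8Z^2$ steps, then $x^{(2)}<2Z=|x^{(1)}|$ at that node. If not, then $x^{(2)}<0$ after $8Z^2$ steps. Either way a constraint fails. □

## 4 The Infinite Horizon

Now let the tree be infinite, with each $S(n)$ finite and $\sum_{s\in S(n)}q_s\le\beta\in(0,1)$. Let

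$$x_s=\theta x_n+l_n(a_n),\quad0\le\theta\le\beta,\qquad y_n=\sum_{j\succeq n}w(n,j)m_j(a_j).$$

Assume that the $m_n$ are uniformly bounded and that $\sum_n\sup|f_n|<\infty$. Define $W^*$ using multipliers with finitely many non-zero entries, and define the spread as a supremum over nodes. Let $\Delta_\beta$ be the value of $\Delta$ at $T=\lceil1/(1-\beta)\rceil$.

**Proposition 9.** *Under Assumption 1, a lottery solution exists. Propositions 6(i) and 7 hold with $9\Delta_\beta$ in place of $\Delta$.*

*Proof.* The product of the convex hulls of the sets $(f_n,g_n,l_n,m_n)(A_n)$ is compact and convex. The functions $f$ and $G_n$ are affine on it, and they are continuous by uniform convergence. The argument of Proposition 1 gives a lottery solution.

It remains to extend Proposition 5. Cut the tree into layers of $T$ dates and round each of the resulting finite trees separately. The payoff does not fall. Within each piece, the errors $X$ and $Y$ are at most $e:=(\Delta_\beta-1)\rho$ in norm. Note that $\beta^T<1/2$.

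The error in $y_n$ is the error within the piece containing $n$, plus a weighted sum of errors at the roots of later pieces. The roots in the $k$-th later layer have total weight at most $\beta^{(k-1)T}$. The error is therefore at most $3e$.

For $x_n$, split the path to $n$ by layers. Within a layer the depreciation weights are non-decreasing. Summation by parts bounds the layer's contribution by $2e$ times its largest weight. Going back from $n$, these largest weights are at most $1,1,\beta^T,\beta^{2T},\dots$. The error is therefore at most $6e$.

Thus $|G_n(a)-G_n(\alpha)|\le\rho+9e\le9\Delta_\beta\rho$ for all $n$, and the earlier proofs apply. □

**Remark 2.** The orders remain sharp as $\beta\to1$. Take $\theta=\beta\ge1/2$ and a $T$-period example from Section 3.4. Multiply the weights by $\beta$, and multiply the date $t$ functions $l_n$ and $m_n$ by $\beta^t$ and $\beta^{T-t}$. The states become $\beta^{t-1}x_n$ and $\beta^{T-t}y_n$.

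Multiply the original constraints by $\beta^{T-1}\ge1/4$, which restores the row normalization, and append trivial nodes after date $T$. Feasible plans and payoffs are unchanged. After enlarging the range of $z$, the hypotheses hold with $\bar\rho=2$ and $\kappa=8$. □

## 5 Applications

### 5.1 Limited commitment with indivisibilities

A planner contracts with $I$ agents over an infinite horizon, with finitely many shocks per period and a common discount factor $\beta$. Action sets are compact and may be discrete. All period utilities are continuous with values in $[0,1]$, and lifetime utilities are discounted averages. After every history, each agent must receive at least an exogenous outside option.

Here $d_x=0$ and $d_y=I$, and $\bar\rho=1-\beta$ is a non-convexity bound. Suppose some lottery plan exceeds all outside options by $\gamma\ge9(I+1)(1-\beta)$. Since $\kappa\le1/\gamma$, Proposition 9 gives

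$$0\le W^*-V^*\le\frac{9(I+1)(1-\beta)}{\gamma}.\tag{6}$$

No concavity, stationarity or ergodicity is needed.

### 5.2 Limited commitment with capital

Add stocks that evolve as $x_s=\theta x_n+(1-\beta)i_n(a_n)$, where $\theta\le\beta$ and investment $i_n$ is continuous with values in $[0,1]^{d_x}$. Add constraints of the form (2) whose terms $g_n$ are continuous and oscillate by at most $1-\beta$. Then $\bar\rho=1-\beta$ is still a non-convexity bound.

Suppose the margin $\gamma$ stays bounded away from zero as $\beta\to1$. The gap is then $O\big((1-\beta)\log\frac1{1-\beta}\big)$ with one stock and $O(\sqrt{1-\beta})$ with several.

## 6 Comparison with the Lottery Approach

Shen, Kübler, and Zhou (2025) study ex-ante and ex-post lotteries, under which constraints hold conditionally on lottery outcomes. They raise the question of how much such lotteries gain and develop a numerical method to answer it. Conditional constraints imply unconditional ones. In our additive setting, the values of both kinds of lottery therefore lie between $V^*$ and $W^*$. Inequalities (5) and (6) bound the gain from either kind before any computation.

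Their approach and that of Pavoni, Sleet, and Messner (2018) allow non-additive laws of motion, which ours does not. We also do not cover the moral hazard model of MPS, in which actions move probabilities.

Two further limits should be noted. Proposition 6 constructs one good selection from the dual policies, and it may depend on the whole shock history. Other selections can be infeasible even when a saddle exists, as Example 2 of MPS shows. Finally, sharpness refers to the worst case. The number of shock values in our two examples grows with $T$, and a particular stationary model may have a smaller gap.

## Appendix A: Proofs

This appendix proves Proposition 5. Its last assertion follows from the bound on $X$ and $Y$, the row normalization and $|g_n(a_n)-g_n(\alpha_n)|\le\rho$.

Consider a walk from $n$ that moves to a successor $s$ with probability $q_s$ and otherwise stops. It visits $j$ with probability $w(n,j)$. This gives two facts.

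- **(W1)** If $J$ is a set of pairwise incomparable nodes in the subtree of $n$, then $\sum_{j\in J}w(n,j)\le1$.
- **(W2)** Any sum $\sum_{j\succeq n}w(n,j)v_j$ is a convex combination of the path sums $\sum_{n\preceq i\preceq j}v_i$.

### Cases (a), (b) and (c)

*Case (a).* Visit the nodes so that each comes after all its descendants. At $n$, apply Proposition 2 to the current lotteries in the subtree of $n$, with $v_j=w(n,j)m_j$ and $u_j=f_j$. This step preserves the mean of $y$ at $n$ and at all ancestors of $n$. After the root, replace each remaining lottery by a point of its support that maximizes $f_j$. The payoff never falls and supports never grow.

Fix $n$. Every step before the one at $n$ takes place at a descendant of $n$ or in a disjoint subtree. Immediately after the step at $n$, the mean of $y_n$ therefore has its original value, and at most $d_y$ lotteries in the subtree are non-degenerate. Only these can change later. The total change in each moves $y_n$ by at most $\rho$. Hence $|Y_n|\le d_y\rho$.

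*Case (b).* We construct a random plan with marginals $\alpha_n$, working down from the root. Suppose the error $X$ at the parent of $n$ has mean zero and range in an interval of length $\rho$. At the root, take this error to be zero. Draw $a_n$ conditionally on it, using the coupling of Proposition 3. Then $X_n$ has the same two properties, so $|X_n|\le\rho$ surely. The expected payoff is $f(\alpha)$, and some realization pays at least this.

*Case (c).* Apply case (a) with all weights equal to one and $(l_n,m_n)$ in place of $m_n$. Every tail sum of errors has norm at most $d\rho$, so every sum over an interval of dates has norm at most $2d\rho$. This bounds $|X_n|$ and, by (W2), also $|Y_n|$. □

### From signs to lotteries

For the remaining cases we first treat signs. Given vectors $\xi_n\in\mathbb R^{d_x}$ and $\zeta_n\in\mathbb R^{d_y}$ of norm at most one, and signs $\sigma_n\in\{-1,1\}$, put

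$$X^\sigma_n=\sum_{j\preceq n}\sigma_j\xi_j,\qquad Y^\sigma_n=\sum_{j\succeq n}w(n,j)\sigma_j\zeta_j.$$

The arguments for cases (a) and (c), applied to fair coins, give the following.

- **(S1)** There are signs with $|Y^\sigma_n|\le2d_y$ for all $n$.
- **(S2)** A finite sequence in the unit ball of $\mathbb R^k$ can be signed so that all its interval sums have norm at most $4k$.

**Lemma 1.** *Suppose that all such vectors $(\xi_n,\zeta_n)$ on the given tree admit signs with $|X^\sigma_n|\le P$ and $|Y^\sigma_n|\le Q$ for all $n$. Then Proposition 5 holds with $\Delta=1+(d+1)(P+Q)/2$.*

*Proof.* At each node, consider the lotteries on $\operatorname{supp}\alpha_n$ with the same mean of $(l_n,m_n)$ as $\alpha_n$. Replace $\alpha_n$ by a vertex of this polytope that maximizes the mean of $f_n$. Each lottery now has at most $d+1$ atoms.

Suppose all probabilities are multiples of $2^{-k}$, with $k\ge1$. At each node an even number of atoms have odd multiples. Let $\eta_n$ be the signed measure with mass $+1$ on half of these atoms and $-1$ on the other half. The integral of $(l_n,m_n)$ against $\eta_n$ has norm at most $(d+1)\rho/2$.

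Choose signs for these integrals by the hypothesis, after rescaling. Reverse all signs if necessary, so that $\sum_n\sigma_n\int f_n\,d\eta_n\ge0$. Replace each $\alpha_n$ by $\alpha_n+2^{-k}\sigma_n\eta_n$.

The new probabilities are non-negative multiples of $2^{-(k-1)}$. Supports have not grown and the payoff has not fallen. The errors introduced in $X$ and $Y$ are at most $2^{-k}(d+1)\rho/2$ times $P$ and $Q$, respectively. Repeat until $k=0$ and sum the geometric series.

General probabilities are limits of dyadic ones on the same supports. These supports carry finitely many plans, so one plan serves along a subsequence, and the inequalities pass to the limit. □

*Case (e).* Work down from the root. Choose $\sigma_n$ so that $\sigma_n(\xi_n,\zeta_n)$ has a non-positive inner product with the signed sum over the strict ancestors of $n$. The squared Euclidean norm of the sum then grows by at most $d$ per date. So all sums along paths from the root have norm at most $\sqrt{dT}$.

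By (W2), Lemma 1 applies with $P=\sqrt{dT}$ and $Q=2\sqrt{dT}$. Finally, $1+\frac32(d+1)\sqrt{dT}\le2(d+1)\sqrt{dT}$. □

### Case (d)

Write $D=d_y\ge1$ and set

$$M=16D(D+1),\quad B=M+2,\quad K=2B,\quad R=4K+2M,\quad Q_0=K+4DM+R.$$

The key step is that both errors stay bounded when all increments of the stock have comparable size.

**Lemma 2.** *If $\xi_n\in[1/2,1]$ and $|\zeta_n|\le1$ for all $n$, there are signs with $|X^\sigma_n|\le B+2$ and $|Y^\sigma_n|\le Q_0$ for all $n$.*

*Proof.* Divide the subtree of a node $n$ as follows.

- The *top* consists of the nodes at distance less than $K$ from $n$.
- The *core* consists of the other nodes $j$ with $w(n,j)\ge1/(4D)$.
- An *exit* is a node outside the top and core whose parent lies in one of them.

The weight $w(n,\cdot)$ is non-increasing along paths. Hence the exits are pairwise incomparable, and the top, the core and the subtrees of the exits partition the subtree of $n$. Every exit $\nu$ has $w(n,\nu)<1/(4D)$.

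On the top, define $\tau_j\in[0,1]$ successively by

$$\sum_{n\preceq i\preceq j}\tau_i\xi_i=\min\Big\{B,\sum_{n\preceq i\preceq j}\xi_i\Big\}.\tag{7}$$

At distance $K-1$ from $n$, the right side equals $B$, because each $\xi_i\ge1/2$. Put $\omega_n=\sum_{j\in\text{top}}w(n,j)\tau_j\zeta_j$. This vector depends only on $n$. Applying (W1) to each date gives $|\omega_n|\le K$.

**Claim.** For each node $n$ and each inherited error $e\in[-B,B]$, there are random signs on the subtree of $n$ such that:

1. $\mathbb E\,Y^\sigma_n=-(e/B)\,\omega_n$;
2. surely, $|Y^\sigma_n|\le R$;
3. surely, for all $j\succeq n$, we have $|Y^\sigma_j|\le Q_0$ and $|e_j|\le B+2$, where $e_j:=e+\sum_{n\preceq i\preceq j}\sigma_i\xi_i$.

The lemma follows by taking $n=o$, $e=0$ and any realization. We prove the claim by backward induction, assuming it at all strict descendants of $n$.

*Step 1: the top.* Give $\sigma_j$ the mean $-(e/B)\tau_j$, and couple these signs as in case (b). Each $e_j$ in the top is then within 2 of its mean. By (7), that mean lies between $0$ and $e$, and it is zero at distance $K-1$. Thus $|e_j|\le B+2$ on the top. At distance $K-1$ we have $\mathbb Ee_j=0$ and $|e_j|\le2$.

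*Step 2: the core.* Link each core node that has a successor in the core to one such successor. This partitions the core into chains. Their last nodes are pairwise incomparable and have weight at least $1/(4D)$. By (W1), there are at most $4D$ chains.

On each chain, apply (S2) to the vectors $(\xi_j,w(n,j)\zeta_j)\in\mathbb R^{D+1}$. Then multiply all core signs by one independent fair sign, so that each has mean zero.

A path from $n$ meets each chain in an interval, and so does a subtree. Since $M=4D\cdot4(D+1)$, for every $j\succeq n$ we have

$$\Big|\sum_{i\in\text{core},\ i\preceq j}\sigma_i\xi_i\Big|\le M,\qquad\Big|\sum_{i\in\text{core},\ i\succeq j}w(n,i)\sigma_i\zeta_i\Big|\le M.\tag{8}$$

Hence $|e_j|\le2+M=B$ on the core.

For an exit $\nu$, let $\tilde e_\nu$ be the value of $e_j$ at its parent. That parent is in the core or at distance $K-1$ from $n$. Therefore

$$|\tilde e_\nu|\le B,\qquad\mathbb E\,\tilde e_\nu=0.\tag{9}$$

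*Step 3: the exits.* Condition on the signs drawn so far. For each exit $\nu$, the claim at $(\nu,\tilde e_\nu)$ provides a lottery over signings of its subtree. Apply Proposition 2 to these lotteries, with $v_\nu=w(n,\nu)Y^\sigma_\nu$ and $u_\nu=0$. Draw independently from the resulting lotteries. Supports have not grown, so properties 2 and 3 still hold in the subtree of every exit.

The conditional mean of $U:=\sum_\nu w(n,\nu)Y^\sigma_\nu$ has been preserved. By property 1 at the exits, it equals

$$\bar U=-\sum_\nu w(n,\nu)\,(\tilde e_\nu/B)\,\omega_\nu.$$

By (9) and (W1), $|\bar U|\le K$ and $\mathbb E\,\bar U=0$. At most $D$ exits have non-degenerate lotteries, and each has weight below $1/(4D)$. So, surely,

$$|U-\bar U|\le D\cdot\frac1{4D}\cdot2R=\frac R2.$$

*Step 4: verification.* The vector $Y^\sigma_n$ is the sum of a top part, a core part and $U$. Their means are $-(e/B)\omega_n$, $0$ and $0$, which proves property 1. Their norms are at most $K$, $M$ and $K+R/2$. These add up to $R$, which proves property 2.

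The bound on $e_j$ in property 3 has been shown at every node. The bound on $Y^\sigma_j$ holds in the subtrees of the exits.

For $j$ in the top or core, split $Y^\sigma_j$ into the same three parts. The top part has norm at most $K$. The core part is empty unless $w(n,j)\ge1/(4D)$, in which case (8) bounds it by $M/w(n,j)\le4DM$. The exit part is $\sum_{\nu\succeq j}w(j,\nu)Y^\sigma_\nu$, and by (W1) its norm is at most $R$. The total is at most $Q_0$. □

*Completion of case (d).* Let $\xi_n\in[-1,1]$ be arbitrary. Reversing $(\xi_n,\zeta_n)$ where necessary, assume $\xi_n\ge0$. Put $L=\lceil\log_2T\rceil$ and partition the nodes into the classes

$$N_k=\{n:2^{-k-1}<\xi_n\le2^{-k}\}\quad(0\le k<L),\qquad N_L=\{n:\xi_n\le2^{-L}\}.$$

Fix $k<L$. Make $N_k$ a forest by joining each of its nodes $j$ to its nearest strict ancestor $i$ in $N_k$, if there is one, with weight $w(i,j)$. By (W1), the weights leaving each node sum to at most one. Apply Lemma 2 to each tree of this forest, with data $(2^k\xi_n,\zeta_n)$.

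At any node $n$ of the original tree, the class $N_k$ then contributes at most $2^{-k}(B+2)$ to $|X^\sigma_n|$. Its contribution to $Y^\sigma_n$ is a weighted sum of the forest's forward sums at the minimal nodes $j$ of $N_k$ in the subtree of $n$, with weights $w(n,j)$. By (W1), this contribution has norm at most $Q_0$.

Sign the class $N_L$ by (S1), setting the vectors of all other nodes to zero. It contributes at most $2D$ to $|Y^\sigma_n|$ and at most $T2^{-L}\le1$ to $|X^\sigma_n|$.

Summing over classes, Lemma 1 applies with

$$P=2(B+2)+1=2M+9,\qquad Q=LQ_0+2D.$$

Since $M\le32D^2$ and $Q_0=(4D+12)M+20\le532D^3$, we have $P+Q\le607D^3L$. Since $d+1=D+2\le3D$,

$$1+\tfrac12(d+1)(P+Q)\le1000\,D^4L.$$

This completes the proof of Proposition 5. □
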